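# Telescoping OGA-UCT: Which Exploration Bonuses Survive Shared Counts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) with domain abstractions pools the statistics of symmetric nodes. OGA-UCT takes pooling to its limit: it stores counts and Q-values only for abstract state-action pairs, so its exploration rule does not know how often a ground state has been visited. We ask which exploration bonuses still lead to the optimal decision under this design.

We study unpruned OGA-UCT on finite MDPs, with monotone bonuses that explore forever at a vanishing rate. If the bonus obeys a relaxed *triangle inequality*, then suitable depth-dependent constants make the root value and action converge almost surely to the optimum. For bonuses given by exp-log formulas, the condition is also necessary. Without it, every choice of constants fails on some deterministic MDP of horizon four in which all merges are exact. The UCB1, polynomial and PUCT bonuses violate the inequality. *Telescoping* bonuses such as $\log\log t-\log\log n$ satisfy it and need no state count at all. We also determine the price of sharing among formula bonuses. The number of suboptimal trajectories can be made sub-polynomial on every MDP, but not polylogarithmic on every MDP.

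## Introduction

Abstractions help MCTS by letting one trajectory inform many nodes. AS-UCT (Jiang, Singh, and Lewis 2014) and ASAP-UCT (Anand et al. 2015) compute them in batches. OGA-UCT (Anand et al. 2016) maintains them during search, and it remains the basis of current algorithms (Schmöcker, Dockhorn, and Rosenhahn 2025a; 2025b).

To make splits and merges cheap, Anand et al. keep statistics only for abstract state-action pairs (SAPs). They recover the count of a state by summing the counts of its actions. This choice has a side effect. If one action of a rarely visited state is merged with a heavily used action elsewhere, the state inherits a large count. It then explores as though it had been visited that often, and its ancestors average the results. The effect is present even when the merge is correct.

It is natural to ask whether this design can work at all, and if so with which exploration rules. We write a bonus as $b(t,n)$, where $t$ is the state count and $n$ is the action count. Under the standard monotonicity and growth conditions given below, the answer depends on one inequality, a relaxed form of

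$$b(t,n)\le b(t,m)+b(m,n)\qquad (t\ge m\ge n).$$

We prove three results.

1. The inequality is sufficient for convergence at the root, with constants that depend only on the bonus, the depth and the horizon (Theorem 1). The proof covers stochastic transitions and abstractions computed on the go, including erroneous ones.
2. For bonuses given by exp-log formulas, it is necessary (Theorem 2). This excludes the UCB1 bonus of the published algorithm, whatever constants are used.
3. Among formula bonuses that work, the iterated-logarithm family explores as little as possible, in a sense made precise in Theorem 3.

The resulting algorithm, Telescoping OGA-UCT, changes one line of OGA-UCT and stores nothing extra. All our guarantees are asymptotic.

## Background and Related Work

We consider finite cost-minimization MDPs of horizon $H$. Each state carries its depth $d\in\{0,\dots,H-1\}$ and has between one and $A$ actions. An SAP $p=(s,a)$ has a cost $c(p)\in[0,1]$. If $d<H-1$, it also has a distribution $\mathcal T(p,\cdot)$ over states of depth $d+1$. The root is $s_0$, the optimal values are $V^*$ and $Q^*$, and the *gap* of $p$ is $\Delta(p)=Q^*(p)-V^*(s)$.

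### OGA-UCT

We describe the algorithm of Anand et al. (2016), without pruning and with a general bonus.

**Sampling:** The search graph initially contains the root. A trajectory that meets a new state adds it to the graph and finishes with a rollout. At a state already in the graph, it selects an untried action if there is one. Otherwise it selects an action minimizing the *index*

$$Q_{\mu(s,a)}-K_d\,b\big(n(s),C_{\mu(s,a)}\big),\qquad n(s)=\sum_{a'}C_{\mu(s,a')}.\tag{1}$$

Here $\mu(p)$ is the abstract node containing $p$, and $K_d>0$ is the exploration constant at depth $d$. Selecting a member of an abstract node $u$ adds one to its count $C_u$ and averages the sampled cost-to-go into $Q_u$. Counts below one are read as one in (1). Tie-breaking and the rollout policy are arbitrary.

**Keys:** A new ground node starts alone in an abstract node with no key. Recomputing a ground node moves it to the abstract node indexed by its current key, which is created if necessary. An abstract node never changes its key.

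- The key of an SAP $p$ is $(c(p),\tau)$. For each abstract state $z$, $\tau(z)$ is the total transition probability from $p$ to the members of $z$.
- The key of a state is the set of abstract nodes of its actions. An untried action contributes a placeholder $\bot$. The original pseudocode leaves this case open. Our convention keeps partly and fully expanded states apart, as described by Schmöcker, Dockhorn, and Rosenhahn (2025a).

**Updates:** An SAP is recomputed once it has been selected $R\ge1$ times since its creation or last recomputation. When an SAP moves, its state is recomputed. When a state moves, its parents are recomputed. An SAP leaving $u$ takes with it a count of $C_u/|u|$ with mean $Q_u$. Consequently $0\le Q_u\le H$, and $n(s)\le At$ during trajectory $t$.

### Convergence with Shared Statistics

Anand et al. (2016) state a convergence theorem with a proof sketch, which argues that UCT on a sound abstraction simulates ground UCT (Kocsis and Szepesvári 2006). Corollary 2 shows that the conclusion fails for rule (1) with the UCB1 bonus.

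The closest positive results all keep ground statistics. Schmöcker, Dockhorn, and Rosenhahn (2025a) prove convergence for abstractions that group only siblings, using ground counts to choose within a group. Zhang et al. (2026) share counts among equivalent actions in bandits and trees, with a separate estimate for each action. Tran et al. (2026) obtain an $O(t^{-1/2})$ error for graph search with polynomial bonuses and ground counts at every state and action.

Sharing is also known to be delicate in search with transpositions (Childs, Brodeur, and Kocsis 2008; Saffidine, Cazenave, and Méhat 2012; Czech, Korus, and Kersting 2021). Wu (2024) explains informally how shared child counts distort a parent's average. We know of no earlier characterization of the bonuses that tolerate sharing.

Several of our tools have precedents. Coquelin and Munos (2007) use depth-dependent constants, and our lower bound adapts their chain of tempting exits. The value intervals in Theorem 1 are in the spirit of Givan, Leach, and Dean (2000). For bandits, Cowan and Katehakis (2015) study slowly growing almost-sure regret. Gore and Kalyanakrishnan (2026) study indices that use only an arm's own statistics and have polynomial or sub-polynomial regret.

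## Design Choices for Exploration Bonuses

**Admissible Bonuses:** A function $b(t,n)\ge0$, defined for real $t\ge n\ge1$, is *admissible* if:

- **(B1)** it is nondecreasing in $t$ and nonincreasing in $n$;
- **(B2)** $b(t,n)\to\infty$ as $t\to\infty$, for each fixed $n$;
- **(B3)** $b(t,\varepsilon t)\to0$ as $t\to\infty$, for each $\varepsilon\in(0,1]$.

For $x>0$, define the *budget*

$$f_x(t)=\sup\{n\in[1,t]:b(t,n)\ge x\},$$

with $\sup\emptyset=0$. Roughly, it is the number of visits, out of $t$, given to an action that looks worse by $K_dx$. It is nondecreasing in $t$, tends to infinity, and is $o(t)$.

**Shareable Bonuses:** Let $S(t)$ be the number of trajectories among the first $t$ that select an action with a positive gap. We say that OGA-UCT *converges* if, almost surely,

- $\min_aQ_{\mu(s_0,a)}\to V^*(s_0)$,
- every minimizing action is optimal for all large $t$, and
- $S(t)=o(t)$.

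A bonus is *shareable* if for every $H$ there are constants $K_0,\dots,K_{H-1}$ with which OGA-UCT converges, for every $R$ and every MDP of horizon $H$.

**The Triangle Inequality:** Write $\beta=\min\{1,b\}$. Our condition is the following.

> **(T)** There are $L\ge1$ and a function $\eta(t)\to0$ such that, for all $t\ge m\ge n\ge1$,
> $$\beta(t,n)\le L\big(b(t,m)+b(m,n)\big)+\eta(t).$$

To see why it matters, consider a state reached through two successive actions that each look slightly worse than an alternative. It receives about $f_x(f_x(t))$ visits. If it has inherited a count near $t$, it wants to spend $f_y(t)$ visits on an action that is much worse. When $f_y(t)$ is the larger number, the state does nothing else, and its ancestors never see its value. Condition (T) says that this can happen only for $y=O(x)$.

**Formula Bonuses:** A *formula bonus* is one that is first-order definable in $(\mathbb R,+,\times,<,\exp)$ with real parameters. This includes every expression built from constants, arithmetic, real powers, $\exp$, $\log$, $\max$ and $\min$. Write $\log_k$ and $\exp_k$ for $k$-fold iterates. We use two published facts.

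- **Fact 1** (Wilkie 1996). Every definable subset of $\mathbb R$ is a finite union of points and intervals.
- **Fact 2** (Marker and Miller 1997). If $h$ is definable and $h(t)\to\infty$, there is an integer $r$ such that $\log_kh(t)\sim\log_{k+r}t$ as $t\to\infty$, for every sufficiently large $k$.

Table 1 places some admissible bonuses in this context.

| Bonus $b(t,n)$ | Shareable | Reason |
|---|---|---|
| UCB1: $\sqrt{(\log t)/n}$ | no | Corollary 2 |
| Polynomial: $t^{\alpha}/n^{\alpha'}$, $0<\alpha<\alpha'$ (Shah, Xie, and Xu 2020) | no | Corollary 2 |
| PUCT without priors: $\sqrt t/(1+n)$ (Silver et al. 2017) | no | Corollary 2 |
| $\sqrt{\log(t/n)/n}$ | no | Theorem 3(b) |
| $\log(t/n)/\sqrt{1+\log t}$ | yes | (T) with $L=1$ |
| $\log\log(t+e)-\log\log(n+e)$ | yes | (T) with $L=1$ |

Table 1: Exploration bonuses under shared counts.

## Telescoping OGA-UCT

For $k\ge2$, let

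$$\varphi_k(n)=\log_k\big(n+\exp_k(0)\big),\qquad b_k(t,n)=\varphi_k(t)-\varphi_k(n).$$

This bonus is admissible, and $b_k(t,n)=b_k(t,m)+b_k(m,n)$. The term $\varphi_k(n(s))$ is common to all actions of $s$, so the state count drops out of (1). Fix any $K>0$ and put $K_d=K3^{-d}$. This gives Algorithm 1. Every other procedure of OGA-UCT is unchanged.

**Algorithm 1** Action selection in Telescoping OGA-UCT

```
1: procedure SELECT-ACTION(s, d)
2:     if s has an untried action a then return a
3:     return argmin_a  Q[μ(s,a)] + K · 3^(−d) · φ_k(C[μ(s,a)])
4: end procedure
```

## Characteristics of Shareable Bonuses

### The Triangle Inequality Is Sufficient

**Theorem 1.** *Let $b$ be admissible and satisfy (T) with constant $L$. Suppose that*

$$K_{H-1}\ge H,\qquad K_d\ge2L^2\sum_{j>d}K_j\quad(d<H-1),$$

*as holds for $K_d=H(1+2L^2)^{H-1-d}$. Then OGA-UCT converges on every MDP of horizon $H$, for every $R$. Moreover, almost surely, each SAP at depth $d$ with gap $\Delta>0$ is selected at most $f_{\Delta/(3K_d)}(At)+O(1)$ times in the first $t$ trajectories.*

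**Proof:** There are five parts. The first two handle the changing abstraction, without assuming that it ever becomes sound.

**Part 1 (Value intervals).** We assign an interval to every abstract node ever created, by backward induction on depth. A keyless node at depth $d$, and the placeholder $\bot$ at that depth, get $[0,H-d]$. An abstract SAP $u$ with key $(c,\tau)$ gets $[q_u^-,q_u^+]$, where

$$q_u^-=c+\sum_z\tau(z)v_z^-,\qquad q_u^+=c+\sum_z\tau(z)v_z^++\Big(1-\sum_z\tau(z)\Big)(H-d-1).$$

An abstract state $z$ with key $J$ gets $[v_z^-,v_z^+]$, where $v_z^\pm=\min_{u\in J}q_u^\pm$. All these intervals lie in $[0,H-d]$.

We claim that if a ground node is ever placed in an abstract node, its optimal value lies in that node's interval. This is clear for keyless nodes. For a keyed node, consider the moment of placement. By backward induction, the children recorded in the key have their optimal values in the corresponding intervals, and unrecorded successors have values in $[0,H-d-1]$. The Bellman equation then gives the claim.

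**Part 2 (Stabilization).** The graph is finite, so it eventually stops growing. A node whose key is constant from some time on moves at most once more. Keys of SAPs at depth $H-1$ are constant. Every other key becomes constant once the graph has stopped growing and the node's children have stopped moving. By backward induction, all nodes stop moving.

Write $q^\pm(p)$ and $v^\pm(s)$ for the interval endpoints in the final abstraction. Almost surely, every state $s$ visited infinitely often and every SAP $p$ selected infinitely often satisfy

$$v^\pm(s)=\min_aq^\pm(s,a),\qquad q^\pm(p)=c(p)+\sum_{s'}\mathcal T(p,s')v^\pm(s').\tag{2}$$

For the first equation, recall that $s$ is recomputed whenever one of its actions moves. Its key is therefore current, except that $\bot$ may stand for an action now in a keyless node, which has the same interval. If $s$ was never recomputed, then $s$ and all its actions are keyless, and the equation again holds. For the second equation, all successors of $p$ almost surely enter the graph, and $p$ is recomputed infinitely often.

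Fix a time $t_0$ after which the graph and abstraction are constant and only infinitely visited nodes are visited. Call an abstract SAP *live* if its count tends to infinity. Write $Q_u(t)$ and $C_u(t)$ for the statistics at the start of trajectory $t$. There are finitely many nodes, so the $o(1)$ terms below are uniform over nodes.

**Part 3 (Averages).** Put $\delta^\pm(s,a)=q^\pm(s,a)-v^\pm(s)$. By (2), this lies in $[0,H]$ for every SAP selected after $t_0$. Let $p_{i,j}=(s_{i,j},a_{i,j})$ be the SAP of trajectory $i$ at depth $j$. For $i>t_0$, telescoping (2) shows that the cost-to-go from depth $d$ equals

$$q^\pm(p_{i,d})+\sum_{j>d}\delta^\pm(p_{i,j})+\sum_{j=d}^{H-2}\Big(v^\pm(s_{i,j+1})-\sum_{s'}\mathcal T(p_{i,j},s')v^\pm(s')\Big).$$

Fix a ground SAP $p$ at depth $d$, and temporarily replace $v^\pm$ in the last sum by the indicator of a fixed state. Over the successive trajectories that select $p$, these sums form a bounded martingale difference sequence. By Azuma's inequality and Borel–Cantelli, the first $N$ of them add up to $o(N)$ almost surely. By linearity this holds simultaneously for all functions on the finite state space, including the random functions $v^\pm$.

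Let $u$ be live at depth $d$, and let $I_u(t)$ be the set of trajectories $i\in(t_0,t)$ that select a member of $u$. Since $|I_u(t)|=C_u(t)-O(1)$, we obtain, for both signs,

$$Q_u(t)=q_u^\pm+\frac1{C_u(t)}\sum_{i\in I_u(t)}\sum_{j>d}\delta^\pm(p_{i,j})+o(1).\tag{3}$$

In particular,

$$Q_u(t)\ge q_u^+-o(1).\tag{4}$$

**Part 4 (Optimism).** Put $g(s,a)=q^+(s,a)-v^-(s)$. By Part 1, $g\ge\Delta$ and $g\ge\delta^-$. Let $B_d=2L\sum_{j>d}K_j$, so that $LB_d\le K_d$. We prove two statements by backward induction on $d$.

- **(I$_d$)** Every live $u$ at depth $d$ satisfies $Q_u(t)\le q_u^-+B_d\,\beta(At,C_u(t))+o(1)$.
- **(II$_d$)** If trajectory $t$ selects $p$ at depth $d$, then $g(p)\le2K_d\,b(At,C_{\mu(p)}(t))+o(1)$.

*The statements (II$_j$) for $j>d$ imply (I$_d$).* For $d=H-1$, (I$_d$) is just (3). Otherwise fix $\varepsilon\in(0,1)$, write $C=C_u(t)$, and let $W$ be the number of ground SAPs. Split the terms of (3), taken with the minus sign, into two groups.

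The first group consists of the terms for which $\mu(p_{i,j})$ had count below $\varepsilon C$ when selected. Each selection raises that count by one, so there are at most $W(\varepsilon C+1)$ such terms. They contribute at most $HW\varepsilon+o(1)$ to (3).

For all but a bounded number of the remaining terms, (II$_j$) and (B1) give

$$\delta^-(p_{i,j})\le\min\{H,\;2K_jb(At,\varepsilon C)+\varepsilon\}\le2K_j\beta(At,\varepsilon C)+\varepsilon,$$

where we used $K_j\ge H$. By (T) and (B3),

$$\beta(At,\varepsilon C)\le Lb(At,C)+Lb(C,\varepsilon C)+o(1)=Lb(At,C)+o(1).$$

Hence $Q_u(t)\le q_u^-+B_db(At,C)+H(W+1)\varepsilon+o(1)$. Now let $\varepsilon\to0$. We may replace $b$ by $\beta$ because $B_d\ge H\ge Q_u(t)-q_u^-$.

*(I$_d$) implies (II$_d$).* Suppose trajectory $t>t_0$ selects $p=(s,a)$, and write $n=n(s)$. Then $\mu(p)$ is live, so $n\to\infty$. By (2), some action of $s$ lies in a node $w$ with $q_w^-=v^-(s)$.

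If $w$ is not live, its index tends to $-\infty$ by (B2). If $w$ is live, (I$_d$) and (T) bound its index by

$$v^-(s)+LB_d\big(b(At,n)+b(n,C_w)\big)-K_db(n,C_w)+o(1).$$

Since $LB_d\le K_d$, in both cases the index of $w$ is at most $v^-(s)+K_db(At,n)+o(1)$.

By (4), the index of $p$ is at least $q^+(p)-K_db(n,C_{\mu(p)})-o(1)$. Since $p$ minimizes the index,

$$g(p)\le K_d\big(b(At,n)+b(n,C_{\mu(p)})\big)+o(1).$$

As $C_{\mu(p)}\le n\le At$, each of the two bonuses is at most $b(At,C_{\mu(p)})$. This completes the induction.

**Part 5 (The root).** Let $p$ have depth $d$ and gap $\Delta>0$, and put $x=\Delta/(3K_d)$. By (II$_d$), every sufficiently late selection of $p$ up to time $t$ requires $C_{\mu(p)}\le f_x(At)$. Each selection raises this count by one. This proves the stated bound, and $S(t)=o(t)$ follows.

By pigeonhole, some abstract node at the root is selected at infinitely many times $t$ with count at least $t/(2A)$. At those times its index is at least $-o(1)$, by (B3). A root node that is not live would have index tending to $-\infty$, so all root nodes are live. Part 1 and (4) now give

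$$Q_{\mu(s_0,a)}(t)\ge Q^*(s_0,a)-o(1)\quad\text{for every }a.$$

For large $t$, the root node $u$ with the largest count has $C_u(t)\ge t/(2A)$. It contains an optimal action because $S(t)=o(t)$, so $q_u^-\le V^*(s_0)$. By (I$_0$) and (B3), $Q_u(t)\le V^*(s_0)+o(1)$. The two bounds show that the minimum converges to $V^*(s_0)$ and that every minimizer is eventually optimal. ∎

**Corollary 1.** *Telescoping OGA-UCT converges on every MDP, for all $k\ge2$, $K>0$ and $R\ge1$.*

**Proof:** Every positive multiple of $b_k$ satisfies (T) with $L=1$. Apply Theorem 1 to $(K3^{1-H}/H)\,b_k$ with constants $H3^{H-1-d}$. ∎

Theorem 1 also holds for any fixed grouping of SAPs of equal depth and equal $Q^*$. Take $q^\pm=Q^*$ and $v^\pm=V^*$, and Parts 3–5 apply unchanged.

### The Triangle Inequality Is Necessary

**Theorem 2.** *Let $b$ be an admissible formula bonus that violates (T). For all $K_0,\dots,K_3>0$ and $R\ge1$, there is a deterministic MDP of horizon four on which every run of OGA-UCT has the following properties.*

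1. *Only ASAP-equivalent SAPs are ever merged.*
2. *The optimal action sequence is sampled at most $R+3$ times.*
3. *For all large $t$, a suboptimal root action has both the lowest Q-value and the highest count.*

*Consequently, an admissible formula bonus is shareable if and only if it satisfies (T).*

**Proof:** Let $K=\max_dK_d$, $\kappa=\min_dK_d$ and $\Lambda=\max\{12K/\kappa,\,11K\}$.

**Part 1 (The violation persists).** We find $x\in(0,1/\Lambda]$ such that, for all large $t$ and all $t\ge m\ge n\ge1$,

$$b(t,m)\ge x\ \text{ and }\ b(m,n)\ge x\quad\Longrightarrow\quad b(t,n)\ge\Lambda x.\tag{5}$$

Since (T) fails for $L=\Lambda$, there are $\varepsilon>0$ and triples $t_i\ge m_i\ge n_i$ with $t_i\to\infty$ and

$$\beta(t_i,n_i)\ge\Lambda\big(b(t_i,m_i)+b(m_i,n_i)\big)+\varepsilon.$$

The sum in parentheses is bounded. Pass to a subsequence on which it converges to some $y$, and put $x=y+\varepsilon/(2\Lambda)$. For large $i$, both summands are below $x$ and $\beta(t_i,n_i)\ge\Lambda x$. In particular $\Lambda x\le1$.

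Consider the set of $t$ for which there exist $t\ge m'\ge n'\ge1$ with

$$b(t,m')<x,\qquad b(m',n')<x,\qquad b(t,n')\ge\Lambda x.$$

This set is definable and unbounded, so by Fact 1 it contains all large $t$. Suppose $m$ and $n$ satisfy the premise of (5). By (B1), $m<m'$. Hence $b(m',n)\ge b(m,n)\ge x$, which forces $n<n'$. Therefore $b(t,n)\ge b(t,n')\ge\Lambda x$.

**Part 2 (The MDP).** Put $\gamma=Kx\le1/11$. Choose an integer $M\ge10(R+3)$ so large that, for all $t\ge M$, (5) holds and $b(t,t/3)<x$. The MDP is given in Table 2.

| Depth | State | Actions (cost, successor) |
|---|---|---|
| 0 | $s_0$ | go $(0,s_1)$; exit $(2\gamma,e_1)$ |
| 1 | $s_1$ | go $(0,s_2)$; exit $(5\gamma,e_2)$ |
| 1 | $e_1$ | one action $(\gamma,e_2)$ |
| 2 | $s_2$ | go $(0,s_3)$; exit $(8\gamma,e_3)$ |
| 2 | $e_2$ | one action $(\gamma,e_3)$ |
| 3 | $s_3$ | *good*, of cost $0$; $M$ *bad* actions with distinct costs in $[10\gamma,11\gamma]$ |
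| 3 | $e_3$ | one action, of cost $0$ |

Table 2: The MDP of Theorem 2.

The optimal sequence is go, go, go, good, with cost zero. Exiting at $s_d$ has cost-to-go $E_d=(4+2d)\gamma$. A trajectory that takes go at $s_d$ and does not end with good has cost-to-go at least $E_d+2\gamma$.

At each depth all costs are distinct, except those of good and the action of $e_3$. These two SAPs are ASAP-equivalent, and they share an abstract node permanently once both have been selected $R$ times. Every other SAP stays alone and keeps its own statistics when it moves. This proves property 1.

**Part 3 (Good is selected at most $R$ times).** Suppose trajectory $t+1$ is the $(R+1)$-th to select good. Consider the statistics at its start, and let $N_d$ be the count of go at $s_d$. Untried actions have priority, so all bad actions have been tried. Thus

$$t\ge N_0\ge N_1\ge N_2\ge M.$$

At most three rollouts can contain good, one from each of $s_1,s_2,s_3$. So at most $R+3$ earlier trajectories ended with good, and the Q-value of go at $s_d$ is at least

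$$(E_d+2\gamma)\Big(1-\frac{R+3}{M}\Big)\ge E_d+\gamma.\tag{6}$$

The index of exit at $s_d$ is at most $E_d$. Since go is selected, $b(n(s_d),N_d)\ge\gamma/K_d\ge x$. We have $n(s_0)=t$, $n(s_1)\le N_0$ and $n(s_2)\le N_1$. Hence

$$b(t,N_0)\ge x,\qquad b(N_0,N_1)\ge x,\qquad b(N_1,N_2)\ge x.$$

The first inequality gives $N_0<t/3$. The other two, with (5), give $b(N_0,N_2)\ge\Lambda x$.

The root exit has been taken $t-N_0$ times, and at most three of those trajectories ended in a rollout. So the action of $e_3$ has been selected at least $t-N_0-3\ge t/2\ge R$ times. It therefore shares a node $u$ with good, where $Q_u=0$ and $C_u\ge t/2$. It follows that $N_0\le t/2\le n(s_3)\le t$.

The index of good is at least $-Kb(t,t/2)>-Kx=-\gamma$. Every bad action has count at most $N_2$, so its index is at most

$$11\gamma-\kappa\,b(N_0,N_2)\le11\gamma-\kappa\Lambda x\le-\gamma.$$

Thus good is not selected, a contradiction. Adding the three rollouts gives property 2.

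**Part 4 (The root).** If $N_0$ stayed bounded, the index of go at the root would tend to $-\infty$ by (B2), while that of exit would tend to $E_0$ by (B3). Hence $N_0\to\infty$. By property 2, the bound (6) then holds at the root for all large $t$. So go has Q-value at least $5\gamma$, while exit has Q-value $4\gamma$. Also, go is then selected only when $b(t,N_0)\ge x$, so $N_0=o(t)$. This proves property 3. The final equivalence follows from Theorem 1. ∎

**Corollary 2.** *No admissible formula bonus of the form $b(t,n)=F(t)/G(n)$, with $G$ continuous, is shareable.*

**Proof:** Given $L$, put $x=1/(4L)$. By (B1)–(B3) and continuity, for large $t$ there are $t\ge m\ge n$ with $b(t,m)=b(m,n)=x$, and $m\to\infty$. The product form gives

$$b(t,n)\,b(m,m)=b(t,m)\,b(m,n)=x^2.$$

Since $b(m,m)\to0$, we get $b(t,n)\to\infty$. The left side of (T) is eventually $1$, while its right side tends to $1/2$. Theorem 2 applies. ∎

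### The Price of Sharing

For $k\ge2$, define

$$F_k(t)=\exp_k(\log_kt-1).$$

Thus $F_2(t)=t^{1/e}$ and $F_3(t)=\exp((\log t)^{1/e})$. Every $F_k$ with $k\ge3$ is $t^{o(1)}$, and every $F_k$ outgrows all powers of $\log t$. These functions form the exact scale of what shareable formula bonuses can guarantee.

**Theorem 3.**

*(a) For each $k\ge2$, Telescoping OGA-UCT with $b_{k+1}$ satisfies $S(t)\le F_k(t)$ for all large $t$, almost surely, on every MDP.*

*(b) For each shareable admissible formula bonus there is $k\ge2$ with the following property. For every $K_0>0$, there is a deterministic MDP with two actions and horizon one on which $S(t)\ge F_k(t)$ for all large $t$.*

Thus, given any shareable admissible formula bonus, some telescoping bonus eventually makes no more suboptimal trajectories on any MDP than the given bonus makes on a suitable two-armed bandit.

**Proof:**

**Part 1 (Upper bound).** For $b_{k+1}$ and any $x>0$,

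$$f_x(At)\le\exp_k\big(e^{-x}(\log_kt+o(1))\big)=o(F_k(t)).$$

Sum the bound of Theorem 1, rescaled as in Corollary 1, over the finitely many suboptimal SAPs.

**Part 2 (Budgets for small gaps are large).** Let $b$ be as in (b). By Theorem 2, it satisfies (T) for some $L$. The function $h_x=f_x+1$ is definable and tends to infinity. Let $r(x)$ be its integer from Fact 2. Since $h_x(t)\le t$ for large $t$, we have $r(x)\ge0$.

Suppose $3Lx\le1$, and put $m=h_x(t)$ and $n=h_x(m)$. For large $t$, both $b(t,m)$ and $b(m,n)$ are below $x$. Then (T) gives $\beta(t,n)<3Lx\le1$, and so $b(t,n)<3Lx$. Therefore

$$f_{3Lx}(t)\le h_x(h_x(t)).$$

For large $k$, applying $\log_k$ to the two sides gives functions asymptotic to $\log_{k+r(3Lx)}t$ and $\log_{k+2r(x)}t$. Hence $r(3Lx)\ge2r(x)$.

Iterating gives $r((3L)^{-j})\le2^{-j}r(1)$. Since $r$ is a nonnegative integer, $r(x)=0$ for some $x>0$. Taking one more logarithm in Fact 2, there is $k\ge2$ with

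$$\log_kf_x(t)=\log_kt+o(1).\tag{7}$$

**Part 3 (The bandit).** Give the two actions costs $0$ and $\Delta=\min\{1,K_0x/2\}$. They never merge. After its first trial, the costly action is selected only when its bonus is at least $\Delta/K_0$, so $S(t)=o(t)$.

For large $t$, the cheap action is therefore selected at some state count $t'\in[t/2,t)$, with its own count at least $t'/2$. Comparing the two indices gives

$$b(t',S(t'))\le\Delta/K_0+b(t',t'/2)<x.$$

Hence $S(t)\ge S(t')\ge f_x(t')\ge f_x(t/2)$. By (7), $\log_kS(t)\ge\log_kt-o(1)$, so $S(t)\ge F_k(t)$ for large $t$. ∎

## Conclusions

OGA-UCT can find the optimal decision while storing only abstract statistics, provided its bonus is chosen for that purpose. Among admissible formula bonuses, a relaxed triangle inequality is the exact requirement. Telescoping bonuses meet it and make the state count unnecessary. The cost is more than polylogarithmic exploration on some instances, and the iterated-logarithm family matches that cost on the scale $F_k$.

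Our guarantees concern the root decision and the number of suboptimal trajectories. They do not assert that rarely visited nodes have accurate estimates, and they do not cover Pruned OGA-UCT. The negative results concern rule (1), not variants that keep ground visit counts or randomize beyond tie-breaking. We have run no experiments. Finite-time bounds remain open, as does the question of whether a single constant for all depths can suffice.
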